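# A CONVERSE OF PELLET'S THEOREM FOR MATRIX POLYNOMIALS WITH A GIVEN DETERMINANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar polynomial can be written in many ways as the determinant of a matrix polynomial, to which the matrix version of Pellet's theorem can be applied. For every size and degree, we show that the smallest attainable Pellet ratio is within an absolute factor of an explicit expression in the power sums of the zeros, whenever either quantity is below an absolute threshold. The upper bound comes from two Hessenberg matrix polynomials, built from the factors of the polynomial on the two sides of the gap. For Cauchy's bound no factorization is needed, and the resulting radius is within a factor 22 of the best one of that size and degree. Every gap is detected once the size and degree are large enough. For unrestricted degree, and in any number of variables, we find the optimal ratio asymptotically as the size grows, and we find the exact smallest size for which Rouché's theorem applies.

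**AMS(MOS) subject classification:** 12D10, 15A18, 15A29, 30C15

## 1 Introduction

Bounds on the zeros of polynomials and on the eigenvalues of matrix polynomials are used to start iterations, to scale problems, and to certify computed results ([2], [3], [15]). The simplest of them apply when one term dominates all the others. Consider

$$P(z)=A_nz^n+A_{n-1}z^{n-1}+\dots+A_0,\qquad A_j\in\mathbb C^{m\times m}.$$

For a subordinate matrix norm, an index $0\le k\le n$, and a radius $x>0$, define the *Pellet ratio*

$$\theta(P,x)=\sum_{j\ne k}\|A_k^{-1}A_j\|\,x^{j-k},$$

with $\theta=\infty$ if $A_k$ is singular.

**Theorem 1.1 (Generalized Pellet theorem, [12]; [3] for the spectral norm).** *If $\theta(P,x)<1$, then $\det P$ has exactly $km$ zeros in $|z|<x$ and none on $|z|=x$.*

The radii with $\theta<1$ form an interval, and we say that $P$ *detects* the corresponding annulus. The case $m=1$ is Pellet's theorem. For $k=n$, the radius at which $\theta=1$ is the *Cauchy radius*, an upper bound on the moduli of all eigenvalues.

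The test often misses wide gaps. As a remedy, Melman [12, Section 5] proposed writing a scalar polynomial $p$ as $\det P$ and applying the test to $P$. He did this for a class of lacunary polynomials, observed that representations seem to work best when the coefficients are spread evenly over the matrix, and conjectured that the idea might lead to a useful general method. He left open which representation to choose. He also pointed out that no result was available to predict whether the test will succeed.

Our first goal is to answer these two questions up to an absolute constant. Fix a circle $|z|=x$ free of zeros of $p$, and a size $m$, degree $n$, and index $k$ large enough to accommodate the zeros on each side of it. We define a number $\beta$ from the power sums of those zeros and prove the following in Theorem 4.1:

$$\theta(P,x)\ge\frac{\beta}{1+\beta}\quad\text{for every representation $P$ and every subordinate norm,}$$

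$$\theta(\mathcal F,x)<37\beta\quad\text{for an explicit representation $\mathcal F$, provided that }\beta\le\tfrac1{37}.$$

We call $\mathcal F$ the *Faber form*. Its bound holds in the 1-, 2-, and $\infty$-norms. The constants do not depend on $p$, $m$, $n$, or $k$. Up to these constants, the result describes all possible spectra of matrix polynomials that pass Pellet's test. We also show that the Faber form has a nearly optimal Cauchy radius, and that it detects every gap when its size and degree are large enough.

Our second goal is to find how large the matrices must be when the degree is free. Here we allow any number of variables. The optimal Pellet ratio for size $m$ is asymptotic to $\lambda/m$, where $\lambda$ is the sum of the moduli of the nonconstant Fourier coefficients of $\log p$, after the winding of $p$ has been removed. For the test given by Rouché's theorem we obtain the optimum exactly. It is approached by representations close to $p^{1/m}I$, which gives a precise meaning to Melman's observation.

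Walsh's classical converse [19] shows that the scalar Pellet theorem is sharp if only the moduli of the coefficients are known. Sufficient conditions for the test to succeed have been given in terms of the width of the gap [2], and in terms of the norms and condition numbers of the coefficients ([3], [15]). Bounds have been improved by particular companion forms ([6], [13], [18]) and by multipliers [14]. Gaps can also be widened by root squaring ([2], [9]), and Purbhoo's cyclic resultants [17] do this in several variables. Multipliers and root squaring change the polynomial, whereas we keep it fixed up to a monomial factor. Contractive determinantal representations [8] concern a different problem, namely linear pencils for polynomials without zeros in a polydisk or matrix ball. We know of no earlier result that optimizes Pellet's test over all representations of a given size and degree.

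Our results have two limitations. The constants have not been optimized, and for a fixed size and degree we do not locate the threshold $\theta=1$ exactly. Moreover, for an internal gap the Faber form uses the factorization of $p$ across that gap. It is then a nearly optimal certificate, not a faster way of finding the gap. For upper and lower bounds on all the zeros, it is computed directly from the coefficients.

Section 2 fixes notation and contains two lemmas. In Section 3 we construct the Faber form, in Section 4 we prove the converse of Pellet's theorem, and in Section 5 we treat representations of unrestricted degree.

## 2 Preliminaries

For a Laurent series $B=\sum B_jz^j$ with scalar or matrix coefficients, let $\|B\|_x=\sum\|B_j\|x^j$. This norm is submultiplicative.

Until Section 5, $p$ is a polynomial of degree $d\ge1$ with $p(0)\neq0$ and without zeros on $|z|=x$. It has $\kappa$ *inner* zeros in $|z|<x$ and $d-\kappa$ *outer* zeros, counted with multiplicity. A *type* is a triple of integers $(m,n,k)$ with $m,n\ge1$, $0\le k\le n$, and

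$$km\ge\kappa,\qquad (n-k)m\ge d-\kappa .$$

A *representation* of this type is an $m\times m$ matrix polynomial $P$ of degree at most $n$ such that

$$\det P(z)=c\,z^{km-\kappa}p(z),\qquad c\ne0 .$$

If $d=nm$ and $\kappa=km$, this says that $\det P=cp$. Otherwise $P$ has additional eigenvalues at zero or infinity, both of which are also used in [12]. In either case, $\theta(P,x)<1$ certifies that $p$ has exactly $\kappa$ zeros in $|z|<x$.

Define

$$q_-(w)=\prod_{\zeta\text{ inner}}(1-\zeta w),\qquad q_+(w)=\prod_{\zeta\text{ outer}}(1-w/\zeta),$$

$$s_j=\sum_{\zeta\text{ inner}}\zeta^{j},\qquad t_j=\sum_{\zeta\text{ outer}}\zeta^{-j}.$$

On the circle, $z^{-\kappa}p(z)$ is a constant multiple of $q_-(1/z)q_+(z)=e^{\varphi(z)}$, where

$$\varphi(z)=-\sum_{j\ge1}\frac{s_jz^{-j}+t_jz^j}{j}.$$

We split $\lambda(x)=\|\varphi\|_x$ into blocks whose lengths depend on the type:

$$\sigma_\nu=\sum_{(\nu-1)k<j\le\nu k}\frac{|s_j|}{j\,x^{j}}\;+\sum_{(\nu-1)(n-k)<j\le\nu(n-k)}\frac{|t_j|\,x^j}{j},\qquad\nu=1,2,\dots$$

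The quantity that governs Pellet's test is

$$\beta=\sup_{\nu\ge1}\Big(\frac{\nu\,\sigma_\nu}{m}\Big)^{1/\nu}. \tag{1}$$

It is positive and finite. For $n=k=1$ it equals $x^{-1}\sup_j(|s_j|/m)^{1/j}$, an expression familiar from Turán's power sum method (see [4]).

**Lemma 2.1.** *Let $P=z^k(I+B)$ with $\|B\|_x<1$. Then $\theta(P,x)\le\|B\|_x$.*

**Proof.** We have $A_k=I+B_0$ and $\|A_k^{-1}\|\le(1-\|B_0\|)^{-1}$. Therefore

$$\theta(P,x)\le\frac{\|B\|_x-\|B_0\|}{1-\|B_0\|}\le\|B\|_x. \qquad\square$$

The proof uses only $\|A_k^{-1}\|\,\|A_j\|$. Our upper bounds thus also hold for the version of the test in [12] that does not multiply $P$ by $A_k^{-1}$.

**Lemma 2.2.** *Let $P$ be a representation of type $(m,n,k)$ with $\theta=\theta(P,x)<1$ in some subordinate norm. Then, for every integer $M\ge0$,*

$$\sum_{\nu>M}\sigma_\nu\le m\sum_{i>M}\frac{\theta^i}{i}. \tag{2}$$

*In particular, $\lambda(x)\le-m\log(1-\theta)$.*

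**Proof.** Let $B=z^{-k}A_k^{-1}P-I$, so that $\|B\|_x=\theta$. Since $|\operatorname{tr}X|\le m\|X\|$ in every subordinate norm, the $i$th term of

$$L=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\operatorname{tr}B^i$$

has norm at most $m\theta^i/i$. On the circle, $e^L=\det(I+B)$ is a constant multiple of $e^\varphi$, so $L-\varphi$ is constant. The exponents occurring in $B^i$ lie between $-ik$ and $i(n-k)$. Hence the terms of $\varphi$ counted on the left of (2) come only from indices $i>M$. $\square$

## 3 The Faber form

Let $\ell\ge1$, and let $q$ be a polynomial of degree at most $m\ell$ with $q(0)=1$. We construct an $m\times m$ matrix polynomial of degree at most $\ell$ with determinant $q$. Its leading principal minors will be truncations of $q^{1/m},q^{2/m},\dots,q$.

Let $f=q^{1/m}$ be the formal power series with $f(0)=1$. Write $[r]_N$ for the part of a series $r$ of degree at most $N$, and set

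$$q_i=[f^i]_{i\ell},\qquad i=0,\dots,m .$$

Then $q_0=1$ and $q_m=q$. Define

$$r_1=1-f,\qquad h_i=[r_i]_\ell,\qquad r_{i+1}=\frac{f\,(r_i-h_i)}{w^\ell}. \tag{3}$$

By induction, every $r_i$ and $h_i$ has zero constant term. Finally, for $1\le i\le m$, define $g_i$ by

$$w^{(i-1)\ell}g_i=q_{i-1}-q_i-\sum_{j=1}^{i-1}w^{(j-1)\ell}h_j\,q_{i-j}. \tag{4}$$

For a scaling parameter $\tau>0$, let

$$H(w)=\begin{pmatrix}
g_1&g_2/\tau&g_3/\tau^2&\cdots&g_m/\tau^{m-1}\\
\tau w^\ell&h_1&h_2/\tau&\cdots&h_{m-1}/\tau^{m-2}\\
&\tau w^\ell&h_1&\cdots&h_{m-2}/\tau^{m-3}\\
&&\ddots&\ddots&\vdots\\
&&&\tau w^\ell&h_1
\end{pmatrix}.$$

Different values of $\tau$ give diagonally similar matrices.

**Lemma 3.1.** *$H$ is a matrix polynomial of degree at most $\ell$, with $H(0)=0$ and $\det(I-H)=q$.*

**Proof.** By (3), $r_i=h_i+(w^\ell/f)r_{i+1}$. Iterating this relation from $r_1$ and multiplying by $f^{i-1}$ gives

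$$f^{i-1}-f^i-\sum_{j=1}^{i-1}w^{(j-1)\ell}h_jf^{i-j}=w^{(i-1)\ell}r_i. \tag{5}$$

The right-hand side of (4) has degree at most $i\ell$. It differs from the left-hand side of (5) only in terms of degree greater than $(i-1)\ell$, because $q_a-f^a$ has only terms of degree greater than $a\ell$. Since $r_i(0)=0$, it follows that $g_i$ is a polynomial of degree at most $\ell$ with $g_i(0)=0$.

Let $D_i$ be the $i$th leading principal minor of $I-H$, with $D_0=1$. Expansion along the last column gives

$$D_i=D_{i-1}-\sum_{j=1}^{i-1}w^{(j-1)\ell}h_jD_{i-j}-w^{(i-1)\ell}g_i .$$

Comparison with (4) shows inductively that $D_i=q_i$. In particular, $D_m=q$. $\square$

To estimate $H$ we use, for $y>0$ and $0<\rho\le1$, the norm

$$N_{y,\rho}\Big(\sum_{j\ge0}c_jw^j\Big)=\sum_{j\ge0}|c_j|\,y^j\rho^{-\lceil j/\ell\rceil}.$$

It is submultiplicative because $\lceil(a+b)/\ell\rceil\le\lceil a/\ell\rceil+\lceil b/\ell\rceil$. The next bound is independent of both $m$ and $\ell$.

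**Lemma 3.2.** *Let $F\ge1$ satisfy $N_{y,\rho}(\log q)\le m\log F$, and take $\tau=2\rho F/y^\ell$. Then, in the 1-, 2-, and $\infty$-norms,*

$$\|H\|_y\le\rho\,(7F-3).$$

**Proof.** Replacing $q(w)$ by $q(yw)$ and $\tau$ by $\tau y^\ell$ replaces $H(w)$ by $H(yw)$. We may therefore assume that $y=1$. Write $N=N_{1,\rho}$, and let $|r|$ denote the sum of the moduli of the coefficients of $r$.

We have $N(f)\le\exp(N(\log q)/m)\le F$, and so $N(r_1)\le F-1$. Multiplication by $w^\ell$ divides $N$ by exactly $\rho$. Also, $h_i$ and $r_i-h_i$ have no exponent in common. Hence (3) gives

$$N(r_{i+1})\le\rho F\,\big(N(r_i)-N(h_i)\big).$$

Dividing by $(\rho F)^i$ and summing over $i$, we obtain

$$\sum_{i\ge1}N(h_i)(\rho F)^{1-i}\le F-1. \tag{6}$$

Since $|h_i|=\rho N(h_i)$ and $\tau\ge\rho F$, this implies

$$\sum_{i\ge1}|h_i|\,\tau^{1-i}\le\rho(F-1). \tag{7}$$

The left-hand side of (4) has only terms of degree greater than $(i-1)\ell$, and $q_{i-1}$ has no such terms. Using $N(q_a)\le F^a$ and (6), we find

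$$\rho^{-i}|g_i|\le F^i+\sum_{j=1}^{i-1}\rho^{1-j}N(h_j)F^{i-j}\le F^{i-1}(2F-1).$$

With $\tau=2\rho F$, this gives

$$\sum_{i=1}^m|g_i|\,\tau^{1-i}\le\rho(2F-1)\sum_{i\ge1}2^{1-i}=2\rho(2F-1). \tag{8}$$

In $H$, each of $\tau w^\ell$, $h_i\tau^{1-i}$, and $g_i\tau^{1-i}$ multiplies a zero-one matrix with at most one nonzero entry in each row and column. Such a matrix has norm at most one in all three norms. Adding $\tau$ to (7) and (8) yields

$$\|H\|_1\le2\rho F+\rho(F-1)+2\rho(2F-1)=\rho(7F-3),$$

where the subscript denotes the radius $y=1$. $\square$

Now fix a type $(m,n,k)$. Let $H_-$ be the matrix constructed from $q_-$ with $\ell=k$, and let $H_+$ be the one constructed from $q_+$ with $\ell=n-k$. If $\ell=0$, then the corresponding $q$ equals $1$ and we take $H=0$. The *Faber form* of $p$ is

$$\mathcal F(z)=z^k\big(I-H_-(1/z)\big)\big(I-H_+(z)\big).$$

It has two scaling parameters $\tau_\pm$, and by Lemma 3.1 it is a representation of type $(m,n,k)$. Its Pellet ratio will always be taken in the 1-, 2-, or $\infty$-norm.

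Put $b_-(x)=\|H_-\|_{1/x}$ and $b_+(x)=\|H_+\|_x$. By Lemma 2.1,

$$\theta(\mathcal F,x)\le(1+b_-(x))(1+b_+(x))-1\quad\text{whenever the right-hand side is less than }1. \tag{9}$$

In particular, $\theta(\mathcal F,x)<1$ when $b_\pm(x)\le2/5$. Since $H_\pm(0)=0$, we also have

$$b_-(x)\le b_-(y)\,\frac yx\quad(x\ge y),\qquad b_+(x)\le b_+(y)\,\frac xy\quad(x\le y). \tag{10}$$

**Remarks.** **(1)** For $\ell=1$, the polynomials $z^iq_i(1/z)$ are the Faber polynomials of a lemniscate, and (4) is their classical recurrence [5]. This explains the name. For general $\ell$, the reversal of $q_1$ is an approximate root in the sense of Abhyankar and Moh [1]. Hessenberg matrices built from power sums, and the series $q^{1/m}$, have also been used in the nonnegative inverse eigenvalue problem ([10], [11]).

**(2)** If $p$ is monic, $d=mn$, and $k=n$, then $q_-(w)=w^dp(1/w)$ and $H_+=0$. No zeros are needed. Apart from the scaling, the entries of $\mathcal F$ depend polynomially on the coefficients of $p$. With fast series arithmetic, (3) and (4) require $O(md\log d)$ operations.

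**Example 1.** For $m=2$ the construction amounts to completing a square, the device used for lacunary polynomials in [12]. For $p(z)=z^4+4z^3+6z^2+5z+1$, $n=k=2$, and $\tau=2$, it gives

$$\mathcal F(z)=\begin{pmatrix}z^2+2z+1&z/2\\-2&z^2+2z+1\end{pmatrix}.$$

Its Cauchy radius in the 1-norm is the positive root of $x^2-\frac52x-3$, which is about $3.39$. The scalar Cauchy radius is about $5.31$, and the largest modulus of a zero is about $2.22$.

## 4 Converse of Pellet's theorem

The following theorem is our main result.

**Theorem 4.1.** *Let $p$ have no zeros on $|z|=x$, let $(m,n,k)$ be a type, and let $\beta$ be given by (1).*

*(a) Every representation $P$ of this type satisfies $\theta(P,x)\ge\beta/(1+\beta)$ in every subordinate norm.*

*(b) If $\beta\le1/37$, then the suitably scaled Faber form of this type satisfies $\theta(\mathcal F,x)<37\beta\le1$.*

*(c) If some representation of this type has ratio $\theta<1$ at $x$, and $a\ge37/(1-\theta)$ is an integer, then the suitably scaled Faber form of type $(am,an,ak)$ has ratio less than $1$ at $x$.*

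*In particular, if some representation has ratio $\theta\le1/38$ at $x$, then the suitably scaled Faber form of the same type has ratio less than $38\,\theta$.*

**Proof.** (a) We may assume that $\theta=\theta(P,x)<1$. Inequality (2) with $M=\nu-1$ gives

$$\sigma_\nu\le\frac{m\,\theta^\nu}{\nu(1-\theta)}.$$

Therefore $(\nu\sigma_\nu/m)^{1/\nu}\le\theta/(1-\theta)$ for all $\nu$. This means that $\beta\le\theta/(1-\theta)$, which is the assertion.

(b) Take $\rho=2\beta\le1$, and define $F_\pm\ge1$ by

$$m\log F_-=N_{1/x,\rho}(\log q_-),\qquad m\log F_+=N_{x,\rho}(\log q_+),$$

with $\ell=k$ and $\ell=n-k$, respectively. If $\ell=0$, take the corresponding $F$ to be $1$. By (1),

$$\log(F_-F_+)=\frac1m\sum_{\nu\ge1}\sigma_\nu\rho^{-\nu}\le\sum_{\nu\ge1}\frac{2^{-\nu}}{\nu}=\log2 .$$

Hence $F_-+F_+\le1+F_-F_+\le3$. With the scalings of Lemma 3.2,

$$b_-(x)+b_+(x)\le\rho\,(7\cdot3-6)=30\beta .$$

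It follows that

$$(1+b_-(x))(1+b_+(x))-1\le30\beta+225\beta^2<37\beta\le1,$$

and (9) applies.

(c) Let $\sigma'_\nu$ be the block sums for the type $(am,an,ak)$. Each is a sum of $a$ consecutive $\sigma$'s, so (2) with $M=(\nu-1)a$ applies to it. For $\nu=1$ we get

$$\sigma_1'\le\frac m{1-\theta}\le\frac{am}{37}.$$

For $\nu\ge2$ we get

$$\sigma'_\nu\le\frac{m\,\theta^{(\nu-1)a}}{(\nu-1)a(1-\theta)}\le\frac{m\,\theta^{\nu a/2}}{37(\nu-1)},$$

and hence

$$\Big(\frac{\nu\sigma'_\nu}{am}\Big)^{1/\nu}\le\theta^{a/2}\le e^{-a(1-\theta)/2}<\frac1{37}.$$

Thus (b) applies to the new type.

Finally, if $\theta\le1/38$, then (a) gives $\beta\le38\theta/37\le1/37$, and the last statement follows from (b). $\square$

The first corollary compares the radii themselves.

**Corollary 4.1.** *(a) Suppose that a representation $P$ detects $x_1<|z|<x_2$ in some subordinate norm, where $0<3600\,x_1\le x_2<\infty$. Then a suitably scaled Faber form of the same type detects $60\,x_1\le|z|\le x_2/60$.*

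*(b) Let $d=mn$, and let $P$ be an $m\times m$ matrix polynomial of degree $n$ with $\det P=cp$, $c\neq0$. Let $R$ be its Cauchy radius in some subordinate norm. Then a suitably scaled Faber form of type $(m,n,n)$ has Cauchy radius less than $22R$.*

**Proof.** (a) The terms of $\theta(P,x)$ with $j<k$ have sum at most $1$ at $x_1$, and those with $j>k$ have sum at most $1$ at $x_2$. Therefore

$$\theta(P,x)\le\frac{x_1}x+\frac x{x_2},\qquad x_1\le x\le x_2 .$$

At $y=3x_1$ this is less than $4/11$, so Lemma 2.2 gives $\lambda(y)\le m\log(11/7)$. Lemma 3.2 with $\rho=1$ and $F=11/7$ provides a $\tau_-$ for which $b_-(y)\le8$. By (10), $b_-(x)\le2/5$ for $x\ge60x_1$. The same argument at $y=x_2/3$ provides a $\tau_+$ for which $b_+(x)\le2/5$ when $x\le x_2/60$. Now apply (9).

(b) At $y=7R/3$ we have $\theta(P,y)\le3/7$, so that $\lambda(y)\le m\log(7/4)$. Lemma 3.2 with $\rho=1$ and $F=7/4$ gives $b_-(y)\le37/4$. By (10),

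$$\theta(\mathcal F,22R)=b_-(22R)\le\frac{37}{4}\cdot\frac{7}{66}<1. \qquad\square$$

The second corollary shows that every gap is detected, to any prescribed accuracy.

**Corollary 4.2.** *Suppose that $p$ has no zeros in $r_1<|z|<r_2$, where $0<r_1<r_2<\infty$. Let $0<\gamma\le1$ satisfy $r_1e^\gamma\le r_2e^{-\gamma}$, and let*

$$m\ge45\,d\log(3/\gamma),\qquad k\ge6/\gamma,\qquad n-k\ge6/\gamma .$$

*Then a suitably scaled Faber form of type $(m,n,k)$ detects $r_1e^\gamma\le|z|\le r_2e^{-\gamma}$.*

**Proof.** Since $m\ge d$, the triple is a type. Take $y=r_1e^\gamma$ and $\rho=1/20$. Then $|s_j|y^{-j}\le de^{-j\gamma}$ and $\rho^{-\lceil j/k\rceil}\le20e^{j\gamma/2}$. Because $1-e^{-\gamma/2}\ge\gamma/3$, we obtain

$$N_{1/y,\rho}(\log q_-)\le20d\sum_{j\ge1}\frac{e^{-j\gamma/2}}j\le20d\log\frac3\gamma\le\frac{4m}9<m\log\frac{11}7 .$$

Lemma 3.2 and (10) give $b_-(x)\le2/5$ for $x\ge y$. In the same way, $b_+(x)\le2/5$ for $x\le r_2e^{-\gamma}$. The result follows from (9). $\square$

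**Remarks.** **(1)** For $m=1$ the Faber form is $p$ itself, up to a monomial factor. Theorem 4.1 then predicts the outcome of the classical test from the zeros, up to the constants.

**(2)** For $m=d$ and $n=1$, the diagonal pencil formed from the zeros has Cauchy radius $\max|\zeta|$. Corollary 4.1(b) therefore gives a Hessenberg matrix with eigenvalues the zeros of $p$ and norm less than $22\max|\zeta|$. Up to a one-parameter diagonal scaling, it is computed rationally from the coefficients. The scalar Cauchy radius, in contrast, can exceed $\max|\zeta|$ by a factor of order $d$.

**(3)** Dividing the zeros among the diagonal entries of a triangular matrix cannot replace the Faber form. Take $p=z^3-a$ with $0<|a|<1$, $x=1$, and type $(2,2,2)$. A triangular representation has a diagonal entry proportional to $z(z-\zeta)$, so its ratio is at least $|a|^{1/3}$. On the other hand, (1) gives $\beta=|a|^{1/2}$.

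**(4)** The results extend to the gaps of a regular matrix polynomial, if one allows it to be replaced by another with the same finite nonzero elementary divisors. Indeed, the subdiagonal of $H$ shows that $\mathcal F(z)$ has rank at least $m-1$ for $z\ne0$. Remove the powers of $z$ from the invariant factors, and take the direct sum of the Faber forms of the nonconstant ones, with common $n$ and $k$. Its ratio is at most the sum of their ratios. Each of these can be made arbitrarily small, since $\beta\to0$ as $m$, $k$, and $n-k$ tend to infinity.

## 5 Representations of smallest size

We now leave the degree free and allow $g\ge1$ variables. Let $p$ be a Laurent polynomial without zeros on the torus $|z_1|=\dots=|z_g|=1$. Other radii reduce to this case by scaling. On the torus we can write

$$p=c\,z^\mu e^{\varphi},$$

where $\mu\in\mathbb Z^g$ and $\varphi$ is smooth with mean zero. Let $\lambda$ be the sum of the moduli of the Fourier coefficients of $\varphi$, and let

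$$\omega=\max\operatorname{Im}\varphi-\min\operatorname{Im}\varphi .$$

A *representation of size $m$* is now an $m\times m$ Laurent matrix polynomial $P=\sum A_\alpha z^\alpha$ whose determinant is a nonzero constant multiple of $z^{-\mu}p$. For $g=1$ these are the earlier representations divided by $z^k$. The Pellet ratio and the *Rouché ratio* are

$$\theta(P)=\sum_{\alpha\ne0}\|A_0^{-1}A_\alpha\|,\qquad \theta^R(P)=\inf_{A}\ \max_z\|A^{-1}P(z)-I\|,$$

where $A$ ranges over constant nonsingular matrices and $z$ over the torus. We have $\theta^R\le\theta$, and either ratio being less than one certifies that $p$ has no zeros on the torus. Let $\Theta_m$ and $\Theta^R_m$ be their infima over all representations of size $m$ and all subordinate norms.

**Theorem 5.1.** *Let $p$ have no zeros on the torus.*

*(a) For all $m$ we have $\Theta_m\ge1-e^{-\lambda/m}$. For $m>\lambda/\log2$ we have $\Theta_m\le e^{\lambda/m}-1<1$. Consequently,*

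$$\lim_{m\to\infty}m\,\Theta_m=\lambda .$$

*(b) For all $m$,*

$$\Theta_m^R=\inf_{u\in\mathbb C\setminus\{0\}}\ \max_z\big|u\,e^{\varphi(z)/m}-1\big| .$$

*This number is less than one if and only if $m>\omega/\pi$.*

**Proof.** Write $\|\cdot\|_W$ for the sum of the norms of the Fourier coefficients. The proofs of Lemma 2.1 and of the case $M=0$ of Lemma 2.2 do not depend on the number of variables. The latter gives the lower bound in (a).

For the upper bounds we use the 1-norm. Put $f=e^{\varphi/m}$ and $q=f^m=z^{-\mu}p/c$. Let $S$ be the matrix with ones on the subdiagonal and zeros elsewhere, and let $E_{1m}$ be the matrix whose only nonzero entry is a one in position $(1,m)$. For any Laurent polynomial $h$ and any $\varepsilon>0$, define

$$P=hI-\varepsilon S+\varepsilon^{1-m}(q-h^m)E_{1m}. \tag{11}$$

The $(1,m)$ cofactor equals $\varepsilon^{m-1}$, so $\det P=h^m+(q-h^m)=q$. Moreover,

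$$\|P-fI\|_W\le\|h-f\|_W+\varepsilon+\varepsilon^{1-m}\|f^m-h^m\|_W .$$

Choose $\varepsilon$ first, and then let $h$ be a long enough partial Fourier sum of $f$. This shows that $fI$ is a limit of representations in the norm $\|\cdot\|_W$. Since $\|f-1\|_W\le e^{\lambda/m}-1$, Lemma 2.1 gives the upper bound in (a). Taking $A=u^{-1}I$ shows that $\Theta_m^R$ is at most the infimum in (b).

Letting $u\to0$ shows that this infimum is at most one. For the reverse inequality it therefore suffices to consider a representation with $\|A^{-1}P(z)-I\|\le t<1$ on the torus. The eigenvalues of $A^{-1}P(z)$ are then $1+\eta_1,\dots,1+\eta_m$ with $|\eta_i|\le t$. As in Lemma 2.2,

$$\frac1m\sum_{i=1}^m\log(1+\eta_i)=\frac{\varphi(z)}m+\text{constant},$$

with principal logarithms on the left. The function $L(w)=\log(1+w)$ satisfies

$$\operatorname{Re}\Big(1+\frac{wL''(w)}{L'(w)}\Big)=\operatorname{Re}\frac1{1+w}>0,\qquad|w|<1 .$$

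By the standard convexity criterion [7, Chapter 2], it maps $|w|\le t$ onto a convex set. The average above lies in that set. Exponentiating gives $|uf-1|\le t$ on the torus for a suitable constant $u$, which proves the formula.

Finally, suppose that $|uf-1|<1$ on the torus. Then $\operatorname{Re}(uf)>0$, and since the torus is compact and connected, $\omega/m<\pi$. Conversely, if $\omega/m<\pi$, we can choose the argument of $u$ so that $\operatorname{Re}(uf)>0$ on the torus. Then $\max|uf-1|<1$ when $|u|$ is small enough. $\square$

**Remarks.** **(1)** The smallest size for which Rouché's theorem applies is exactly $\lfloor\omega/\pi\rfloor+1$. The smallest size for which Pellet's test succeeds lies between this number and $\lfloor\lambda/\log2\rfloor+1$.

**(2)** A point lies outside the amoeba of $p$ if and only if, on the corresponding torus, some determinantal representation of a monomial multiple of $p$ has one dominant matrix coefficient. This is a determinantal counterpart of Purbhoo's theorem [17], in which a dominant coefficient is produced in a polynomial multiple of $p$.

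**(3)** Formula (11) requires no factorization. Its determinant is exactly $q$ for every $h$, so a numerical approximation of the $m$th root can be used without affecting the validity of the test. The price is a higher degree than that of the Faber form.

**Example 2.** The size in Corollary 4.2 is a worst-case bound, and cancellation in the power sums can reduce it considerably. Fix $0<r<1$ and $0<\delta<1$. Let each of the $d$ zeros of $p$ have prescribed modulus $r$ or $1/r$, and let their arguments be independent and uniformly distributed. Take $x=1$.

Both $|s_j|$ and $|t_j|$ have expectation at most $\sqrt d\,r^j$. Put $\Lambda=-\log(1-r)$. By Markov's inequality, $\lambda\le2\Lambda\sqrt d/\delta$ with probability at least $1-\delta$. Choose

$$m=\lceil74\Lambda\sqrt d/\delta\rceil,\qquad k=\lceil d/m\rceil,\qquad n=2k .$$

On this event, $\sigma_1/m\le1/37$. For $\nu\ge2$ we always have $\sigma_\nu\le d\,r^{(\nu-1)k}/(1-r)$, so that

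$$\Big(\frac{\nu\sigma_\nu}m\Big)^{1/\nu}\le2\Big(\frac{d\,r^{k}}{1-r}\Big)^{1/2}.$$

The right-hand side tends to zero as $d\to\infty$. By Theorem 4.1(b), for large $d$ a Faber form of size and degree $O(\sqrt d)$ detects the gap with probability at least $1-\delta$.

This order of the size cannot be improved. The coefficient of $z$ in $\operatorname{Im}\varphi$ has modulus $|t_1-\overline{s_1}|/2$, so $\omega\ge|t_1-\overline{s_1}|$. The number $t_1-\overline{s_1}$ is a sum of $d$ independent uniform points on the circle of radius $r$. By the central limit theorem, there is a constant $c'=c'(r,\delta)>0$ such that $\omega\ge c'\sqrt d$ with probability at least $1-\delta$ for large $d$. On that event, Theorem 5.1(b) shows that no representation of size at most $c'\sqrt d/\pi$ passes the test at $x=1$, whatever its degree and whichever norm is used.
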